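\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,bm}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\one}{\bm{1}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}

\title{A Short Proof of Exponential Input-to-State Stability for Neural-PI Frequency Control with Slowly Switching Inertia}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Feng, Cui, Cort\'es and Shi showed that Neural-PI frequency control is exponentially input-to-state stable when the inertia of the grid switches slowly on average and the controller is reselected online. We give a short, self-contained proof of their theorem. The setting is theirs: a connected lossless network with positive damping and a feasible equilibrium, and monotone ReLU controllers with a common integral gain. The estimate holds for as long as the line angle differences stay below $\pi/2$, which they do forever if the initial error and the disturbance are small. Earlier proofs perturb the energy by indefinite cross terms and then show that a state-dependent block matrix is positive definite. We observe that momentum minus net power imbalance obeys a stable first-order equation, driven only by the disturbance and by the signals that dissipate energy. A strict Lyapunov function results from adding two scalar inequalities.
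\end{abstract}

\section{Introduction}
The inertia of a power grid changes whenever synchronous machines are connected or taken offline. A frequency controller must therefore stabilize a switching system, and stability of each mode does not suffice for this. Feng, Cui, Cort\'es and Shi~\cite{feng} addressed the problem with a pool of Neural Proportional-Integral (Neural-PI) controllers and an online rule for choosing among them. Their main theorem~\cite[Theorem~3]{feng} gives exponential input-to-state stability (Exp-ISS) on the region where line angle differences are below $\pi/2$, provided that the inertia has a large enough average dwell time.

The difficulty is that the energy of the closed loop dissipates only through two signals: the frequency deviation and the disagreement between marginal costs. Its derivative can vanish far from equilibrium, so it gives no decay rate directly.

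We supply the missing dissipation with one variable,
\[
g=\text{momentum}-\text{net power imbalance}.
\]
Let $y$ collect the two dissipating signals and let $d$ be the disturbance. The swing equation says that
\[
\dot g=-g+O(\norm{y})+d,
\]
and on the region above the pair $(y,g)$ is comparable in size to the whole state error. The energy controls $y$, and $y$ controls $g$. Hence $\norm g^2$ plus a multiple of the energy is a strict Lyapunov function.

The contributions are the following.
\begin{itemize}
\item We prove the fixed-inertia and switching theorems of~\cite{feng} (Theorems~\ref{thm:fixed} and~\ref{thm:switch} below). The Lyapunov function is a sum of nonnegative terms with one explicit weight. No block matrix has to be analyzed, and no stability theorem is quoted.
\item We make explicit two conditions that the theorems need: the trajectory stays in the region above, and the proportional term is linearly bounded, as the ReLU networks of~\cite{feng} are. We show that neither can be dropped, and that the first holds for small initial errors and disturbances.
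\end{itemize}

\subsection{Related Work}
Table~\ref{tab:summary} compares the closest proofs.

\subsubsection{Frequency control with distributed integral action}
Schiffer, D\"orfler and Fridman~\cite{schiffer} proved local asymptotic stability for linear controllers, using a reduction of coordinates and a Chetaev-type cross term. Weitenberg, De Persis and Monshizadeh~\cite{weitenberg} obtained exponential convergence with two cross terms. They change the controller coordinates and bound a $4\times4$ block matrix by a block-diagonal one in two stages. Neural-PI control was introduced by Cui, Jiang, Zhang and Shi~\cite{cui}. The proof in~\cite{feng} adapts the two cross terms to this controller. It refers to~\cite{weitenberg} for the potential bounds and for positivity of the resulting block matrix, and to~\cite{vu} for the switching step. We use the same energy as these works. We also use the observation of~\cite{feng} that a Lyapunov function which does not involve the proportional term is unaffected by a change of controller.

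\subsubsection{Strict Lyapunov functions and switching}
Combining dissipation with a detectability estimate is a known principle. Angeli~\cite{angeli} used it to prove input-to-state stability of robots under PD control, and Praly~\cite{praly} made weak Lyapunov functions strict by adding the Lyapunov function of an observer; see also~\cite{balogoun}. Expanding our $\norm g^2$ produces a product of momentum and net force, which is the deformation of the energy used by Haraux and Jendoubi~\cite{haraux} for damped gradient systems; see also~\cite{begout}. Keeping this product inside a square spares us from estimating it. The dwell-time calculation is that of Hespanha and Morse~\cite{hespanha} and Vu, Chatterjee and Liberzon~\cite{vu}, and we include it in full. Our contribution is the choice of $g$ for this system and the short argument it permits.

\begin{table*}[t]
\centering
\caption{Strict Lyapunov Functions for Distributed Integral Frequency Control.}
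\label{tab:summary}
\begin{tabular}{llll}
\toprule
Reference & Added to the energy & Decrease follows from & Conclusion\\
\midrule
\cite{schiffer} & one cross term & coordinate reduction, $3\times3$ block matrix & local asymptotic stability\\
\cite{weitenberg} & two cross terms & coordinate change, $4\times4$ block matrix & local exponential stability\\
\cite{feng} & two cross terms & $3\times3$ block matrix, by reference to \cite{weitenberg} & Exp-ISS on $\mathcal D$, slow switching\\
This paper & one square & sum of two scalar inequalities & Exp-ISS on $\mathcal D$, slow switching\\
\bottomrule
\end{tabular}
\end{table*}

\emph{Notation.} We write $\norm\cdot$ for the Euclidean norm and its operator norm, and $\norm d_{L_\infty}=\sup_{t\ge0}\norm{d(t)}$. The all-ones vector is $\one$, and $\Pi=I_n-\frac1n\one\one^\top$. Sine and cosine act entrywise.

\section{Model and Problem Formulation}
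\subsection{Power System Model}
The network is a connected graph with $n$ buses, line set $\mathcal E$ and incidence matrix $E$. Thus $\ker E^\top=\operatorname{span}\one$. The line susceptances $B_\ell$, damping coefficients $D_i$ and cost coefficients $c_i$ are positive, and form diagonal matrices $B$, $D$ and $C$. The inertia is one of finitely many positive diagonal matrices $M_1,\dots,M_m$, selected by a right-continuous, piecewise constant signal $q(t)$.

The state consists of the centered angles $\delta$, which satisfy $\one^\top\delta=0$, the frequency deviations $\omega$, and the integrator states $s$. The closed loop of~\cite{feng} is
\begin{subequations}\label{eq:loop}
\begin{align}
\dot\delta&=\Pi\omega,\\
M_{q(t)}\dot\omega&=p-D\omega-EB\sin(E^\top\delta)\nonumber\\
&\qquad-\phi^{\sigma(t)}(\omega)+ks+d,\\
\dot s&=-C^{-1}\omega-EE^\top Cks.
\end{align}
\end{subequations}
Here $p$ is the constant net injection and $d$ is a bounded measurable disturbance. The integral gain $k>0$ is shared by all controllers. The measurable signal $\sigma(t)$ chooses a proportional term $\phi^j(\omega)=(\phi^j_i(\omega_i))_{i=1}^n$ from a finite pool. Solutions are absolutely continuous and satisfy~\eqref{eq:loop} almost everywhere.

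\begin{assumption}[Feasibility]\label{as:eq}
Let $ks^*=\gamma C^{-1}\one$, where $\gamma=-\sum_ip_i/\sum_ic_i^{-1}$. There is a $\delta^*$ with $\one^\top\delta^*=0$ and $|\delta_i^*-\delta_j^*|<\pi/2$ on every line such that $EB\sin(E^\top\delta^*)=p+ks^*$.
\end{assumption}
This is the feasibility hypothesis of~\cite{feng}. Substitution shows that, for $d=0$, the point $(\delta^*,0,s^*)$ is an equilibrium in every mode and for every controller below.

\begin{assumption}[Proportional terms]\label{as:phi}
Each $\phi_i^j$ is continuous, and there is an $L\ge0$ such that $0\le w\,\phi^j_i(w)\le Lw^2$ for all $i$, $j$ and $w\in\mathbb R$.
\end{assumption}
Every finite pool of Neural-PI controllers satisfies Assumption~\ref{as:phi}. Their proportional terms are increasing ReLU networks that vanish at $0$ and have finitely many linear pieces, so $L$ can be taken to be the largest slope.

\subsection{Stability Requirement}
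Define the error $x=(\delta-\delta^*,\ \omega,\ ks-ks^*)$ and the region
\[
\mathcal D=\Big\{x:\ \one^\top\delta=0,\ |\delta_i-\delta_j|<\frac\pi2\ \ \forall\{i,j\}\in\mathcal E\Big\}.
\]
No bound is placed on $\omega$ or $s$.

\begin{definition}[Exp-ISS on $\mathcal D$]\label{def:iss}
System~\eqref{eq:loop} is Exp-ISS on $\mathcal D$ with constants $\kappa,\beta>0$ and $\rho\in(0,1)$ if
\begin{equation}\label{eq:iss}
\norm{x(t)}\le\kappa\rho^t\norm{x(0)}+\beta\norm d_{L_\infty}
\end{equation}
for every bounded disturbance, every solution, and every $t\ge0$ such that the solution lies in $\mathcal D$ on $[0,t]$.
\end{definition}

\section{Exponential Stability in Each Mode}
\begin{theorem}[Exp-ISS for constant inertia]\label{thm:fixed}
Let Assumptions~\ref{as:eq} and~\ref{as:phi} hold and let $q$ be constant. Then~\eqref{eq:loop} is Exp-ISS on $\mathcal D$, with constants independent of the mode $q$ and the selection signal $\sigma$.
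\end{theorem}

The proof is in Appendix~A. It constructs functions $V_q$, each comparable to $\norm x^2$ on $\mathcal D$, that satisfy $\dot V_q\le-\alpha V_q+b\norm d^2$ there whichever controller is active.

\section{Stability Under Inertia and Controller Switching}
Let $N(t,\tau)$ count the switches of $q$ in $(\tau,t]$. The signal $q$ has \emph{average dwell time} $\tau_a>0$ with \emph{chatter bound} $N_o\ge0$ if
\begin{equation}\label{eq:adt}
N(t,\tau)\le N_o+\frac{t-\tau}{\tau_a}\qquad\text{for all }t\ge\tau\ge0 .
\end{equation}
Counting in $[\tau,t)$, as in~\cite{feng}, also yields~\eqref{eq:adt}: enlarge the interval slightly and pass to the limit.

\begin{theorem}[Exp-ISS for switching inertia]\label{thm:switch}
Let Assumptions~\ref{as:eq} and~\ref{as:phi} hold. There are $\tau_a^*>0$ and $\rho^*\in(0,1)$, and for each $N_o$ there are $\kappa^*\ge1$ and $\beta^*>0$, with the following property. If $q$ satisfies~\eqref{eq:adt} with $\tau_a>\tau_a^*$, then for every selection signal $\sigma$ the system~\eqref{eq:loop} is Exp-ISS on $\mathcal D$ with constants $\kappa^*,\rho^*,\beta^*$.
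\end{theorem}

The proof is in Appendix~B, and the constants are given in~\eqref{eq:constants}. The event-triggered algorithm of~\cite{feng} acts on~\eqref{eq:loop} only by choosing $\sigma$. Theorem~\ref{thm:switch} therefore applies to every realization of that algorithm, and contains~\cite[Theorem~3]{feng}.

\begin{corollary}[Staying in $\mathcal D$]\label{cor:inv}
Under the hypotheses of Theorem~\ref{thm:switch}, suppose that
\[
\sqrt2\big(\kappa^*\norm{x(0)}+\beta^*\norm d_{L_\infty}\big)<\frac\pi2-\max_{\{i,j\}\in\mathcal E}|\delta^*_i-\delta^*_j| .
\]
Then the solution stays in $\mathcal D$, and~\eqref{eq:iss} holds with $\kappa^*,\rho^*,\beta^*$ for all $t\ge0$.
\end{corollary}

\begin{remark}[Reading the hypotheses of~\cite{feng}]\label{rem:scope}
{\rm The switching theorem of~\cite{feng} concerns controllers deployed over $\mathcal D$, and the Lyapunov inequalities there are stated on $\mathcal D$. Definition~\ref{def:iss} expresses this restriction. The wording of~\cite[Theorem~2]{feng} asks only that $x(0)\in\mathcal D$, but for arbitrary bounded disturbances that version is false. Likewise, the theorems would be false if the ReLU networks were replaced by arbitrary increasing functions. Appendix~D gives both counterexamples.}
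\end{remark}

\section{Conclusions}
We have reproved the Exp-ISS guarantee of~\cite{feng} on $\mathcal D$ for slowly switching inertia and arbitrary switching among controllers with a common integral gain. The proof rests on the energy balance, a first-order equation for $g$, and the injectivity of one linear map. We have not tried to optimize the decay rate or the dwell-time threshold. As in the analysis of~\cite{feng}, line losses and saturation of the total control action are not covered.

\begin{thebibliography}{99}
\bibitem{feng} J. Feng, W. Cui, J. Cort\'es, and Y. Shi, ``Online event-triggered switching for frequency control in power grids with variable inertia,'' arXiv:2408.15436, 2024.
\bibitem{schiffer} J. Schiffer, F. D\"orfler, and E. Fridman, ``Robustness of distributed averaging control in power systems: Time delays \& dynamic communication topology,'' \emph{Automatica}, vol. 80, 2017. arXiv:1607.07743.
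\bibitem{weitenberg} E. Weitenberg, C. De Persis, and N. Monshizadeh, ``Exponential convergence under distributed averaging integral frequency control,'' \emph{Automatica}, vol. 98, 2018. arXiv:1608.03798.
\bibitem{cui} W. Cui, Y. Jiang, B. Zhang, and Y. Shi, ``Structured Neural-PI control for networked systems: Stability and steady-state optimality guarantees,'' arXiv:2206.00261, 2022.
\bibitem{vu} L. Vu, D. Chatterjee, and D. Liberzon, ``Input-to-state stability of switched systems and switching adaptive control,'' \emph{Automatica}, vol. 43, 2007.
\bibitem{angeli} D. Angeli, ``Input-to-state stability of PD-controlled robotic systems,'' \emph{Automatica}, vol. 35, 1999.
\bibitem{praly} L. Praly, ``Observers to the aid of `strictification' of Lyapunov functions,'' \emph{Systems \& Control Letters}, 2019.
\bibitem{balogoun} I. Balogoun, S. Marx, and D. Astolfi, ``ISS-Lyapunov strictification via observer design and integral action control for a Korteweg-de-Vries equation,'' arXiv:2107.09541, 2021.
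\bibitem{haraux} A. Haraux and M. A. Jendoubi, ``Convergence of solutions of second-order gradient-like systems with analytic nonlinearities,'' \emph{J. Differential Equations}, vol. 144, 1998.
\bibitem{begout} P. B\'egout, J. Bolte, and M. A. Jendoubi, ``On damped second-order gradient systems,'' \emph{J. Differential Equations}, vol. 259, 2015.
\bibitem{hespanha} J. P. Hespanha and A. S. Morse, ``Stability of switched systems with average dwell-time,'' in \emph{Proc. 38th IEEE Conf. Decision and Control}, 1999.
\end{thebibliography}

\section*{Appendices}

\subsection*{A. Proof of Theorem~\ref{thm:fixed}}
Put $e=\delta-\delta^*$ and $z=ks-ks^*$, so that $x=(e,\omega,z)$. With $\eta=E^\top\delta$ and $\eta^*=E^\top\delta^*$, define
\[
f=EB(\sin\eta-\sin\eta^*),\quad v=E^\top Cz,\quad y=(\omega,v).
\]
Note that $\one^\top e=\one^\top f=0$. By Assumption~\ref{as:phi}, along a solution $D\omega+\phi^{\sigma(t)}(\omega)=A\omega$, where $A=A(t)$ is diagonal and $D_i\le A_{ii}\le D_i+L$. Since $E^\top Cs^*=0$, system~\eqref{eq:loop} becomes
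\begin{equation}\label{eq:error}
\begin{gathered}
\dot e=\Pi\omega,\qquad \dot z=-kC^{-1}\omega-kEv,\\
M_q\dot\omega=-A\omega-f+z+d .
\end{gathered}
\end{equation}

\emph{Lyapunov function.} The potential
\[
W=\sum_{\ell\in\mathcal E}B_\ell\int_{\eta_\ell^*}^{\eta_\ell}(\sin u-\sin\eta^*_\ell)\,du
\]
has gradient $f$ with respect to $\delta$. Define
\begin{align*}
H_q&=\tfrac12\omega^\top M_q\omega+W+\tfrac1{2k}z^\top Cz,\\
g_q&=M_q\omega+f-z,\\
V_q&=\lambda H_q+\norm{g_q}^2 .
\end{align*}
The weight is $\lambda=(4K^2+2)/\nu$, where $\nu=\min\{1,D_1,\dots,D_n\}$ and
\[
K=\max_q\norm{M_q}+\norm D+L+\norm{EBE^\top}+k\norm{C^{-1}}+k\norm E .
\]

\begin{lemma}[Bounds]\label{lem:bounds}
There are $a_2>a_1>0$ and $a_3>0$ such that, on $\mathcal D$ and in every mode,
\[
a_1\norm x^2\le V_q\le a_2\norm x^2,\qquad \norm y^2+\norm{g_q}^2\ge a_3\norm x^2 .
\]
\end{lemma}
\begin{proof}
Write $F\asymp G$ if each of $F,G$ is at most a constant multiple of the other on $\mathcal D$. There are finitely many modes, so the constants can be chosen independently of $q$. It suffices to show that $H_q\asymp\norm x^2\asymp\norm y^2+\norm{g_q}^2$.

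The quotient $(\sin u-\sin\eta_\ell^*)/(u-\eta_\ell^*)$, given the value $\cos\eta^*_\ell>0$ at $u=\eta_\ell^*$, is continuous and positive on $[-\frac\pi2,\frac\pi2]$. It therefore lies between two positive constants. Summing over the lines gives
\[
W\asymp e^\top f\asymp\norm{E^\top e}^2\asymp\norm e^2,
\]
where the last step uses $e\perp\one$ and connectivity. Hence $H_q\asymp\norm x^2$. Also $\norm f\asymp\norm e$: one direction holds because sine is Lipschitz, and the other because $e^\top f\le\norm e\norm f$.

Now consider the linear map
\[
(f,\omega,z)\mapsto(y,g_q)=(\omega,\ E^\top Cz,\ M_q\omega+f-z)
\]
on the subspace $\one^\top f=0$. If the image is zero, then $\omega=0$, $z=f$, and $z=rC^{-1}\one$ for a scalar $r$. So $0=\one^\top z=r\sum_ic_i^{-1}$, which forces $z=f=0$. The map is thus injective, and
\[
\norm y^2+\norm{g_q}^2\asymp\norm f^2+\norm\omega^2+\norm z^2\asymp\norm x^2.\qedhere
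\]
\end{proof}

\begin{lemma}[Time derivative]\label{lem:derivative}
Let $b=2+\lambda/(2\nu)$. Almost everywhere on an interval where $q$ is constant,
\[
\dot V_q\le-\norm y^2-\norm{g_q}^2+b\norm d^2 .
\]
\end{lemma}
\begin{proof}
By~\eqref{eq:error} and $f^\top\Pi=f^\top$,
\begin{align}
\dot H_q&=\omega^\top(-A\omega-f+z+d)+f^\top\omega-z^\top\omega-\norm v^2\nonumber\\
&\le-\nu\norm y^2+\omega^\top d\ \le\ -\tfrac\nu2\norm y^2+\tfrac1{2\nu}\norm d^2.\label{eq:H}
\end{align}
Since $-f+z=-g_q+M_q\omega$, equation~\eqref{eq:error} also gives
\[
\dot g_q=-g_q+h+d,\qquad h=(M_q-A)\omega+\dot f-\dot z .
\]
Here $\dot f=EB\diag(\cos\eta)E^\top\omega$ and $\dot z=-kC^{-1}\omega-kEv$, so $\norm h\le K\norm y$. Therefore
\begin{align}
\tfrac{d}{dt}\norm{g_q}^2&\le-\norm{g_q}^2+\norm{h+d}^2\nonumber\\
&\le-\norm{g_q}^2+2K^2\norm y^2+2\norm d^2.\label{eq:g}
\end{align}
Add $\lambda$ times~\eqref{eq:H} to~\eqref{eq:g}, and use $\lambda\nu/2=2K^2+1$.
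\end{proof}

Set $\alpha=a_3/a_2$ and $\mu=a_2/a_1>1$. The two lemmas show that on $\mathcal D$, for every $\sigma$,
\begin{equation}\label{eq:V}
\dot V_q\le-\alpha V_q+b\norm d^2 .
\end{equation}
Integration gives $V_q(x(t))\le \mathrm e^{-\alpha t}V_q(x(0))+(b/\alpha)\norm d_{L_\infty}^2$. By Lemma~\ref{lem:bounds}, \eqref{eq:iss} holds with $\kappa=\sqrt\mu$, $\rho=\mathrm e^{-\alpha/2}$ and $\beta=\sqrt{b/(\alpha a_1)}$.\hfill$\square$

\subsection*{B. Proof of Theorem~\ref{thm:switch}}
Let the solution lie in $\mathcal D$ on $[0,t]$, and write $V(\tau)=V_{q(\tau)}(x(\tau))$. Between inertia switches, $V$ is absolutely continuous and obeys~\eqref{eq:V}. At an inertia switch the state is continuous, so Lemma~\ref{lem:bounds} shows that $V$ grows by at most the factor $\mu$. Thus $\mu^{-N(\tau,0)}\mathrm e^{\alpha\tau}V(\tau)$ has no upward jumps, and its derivative is at most $b\mu^{-N(\tau,0)}\mathrm e^{\alpha\tau}\norm d_{L_\infty}^2$. Integrating,
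\begin{multline*}
V(t)\le\mu^{N(t,0)}\mathrm e^{-\alpha t}V(0)\\
+b\norm d_{L_\infty}^2\int_0^t\mu^{N(t,\tau)}\mathrm e^{-\alpha(t-\tau)}\,d\tau .
\end{multline*}
If $\tau_a>2\ln\mu/\alpha$, then~\eqref{eq:adt} gives $\mu^{N(t,\tau)}\le\mu^{N_o}\mathrm e^{\alpha(t-\tau)/2}$. Consequently
\[
a_1\norm{x(t)}^2\le\mu^{N_o}\Big(a_2\mathrm e^{-\alpha t/2}\norm{x(0)}^2+\frac{2b}\alpha\norm d_{L_\infty}^2\Big).
\]
Taking square roots proves the theorem with
\begin{equation}\label{eq:constants}
\begin{aligned}
\tau_a^*&=2\ln\mu/\alpha,&\rho^*&=\mathrm e^{-\alpha/4},\\
\kappa^*&=\mu^{(N_o+1)/2},&\beta^*&=\sqrt{2b\mu^{N_o}/(\alpha a_1)} .
\end{aligned}
\end{equation}
\hfill$\square$

\subsection*{C. Proof of Corollary~\ref{cor:inv}}
The right-hand side of~\eqref{eq:loop} has linear growth, so solutions extend to all $t\ge0$. On each line, $|\eta_\ell-\eta_\ell^*|\le\sqrt2\norm x$. By hypothesis, every state with $\norm x\le\kappa^*\norm{x(0)}+\beta^*\norm d_{L_\infty}$ therefore lies in $\mathcal D$. This includes $x(0)$, because $\kappa^*\ge1$. If the solution first left $\mathcal D$ at time $T$, Theorem~\ref{thm:switch} would give this bound on $[0,T)$, and continuity would give it at $T$. Then $x(T)\in\mathcal D$, a contradiction.\hfill$\square$

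\subsection*{D. Counterexamples for Remark~\ref{rem:scope}}
These examples play no part in the proofs above. Take two buses joined by one line, so that $E=(1,-1)^\top$. Use one mode and one controller $\phi$, with $M=D=C=I_2$, $B=k=1$ and $p=0$. Then $\delta^*=s^*=0$.

\emph{Starting in $\mathcal D$ is not enough.} For any $\phi$, the functions $\delta=tE$, $\omega=E$, $s=-E/2$ solve~\eqref{eq:loop} with the bounded disturbance
\[
d=\phi(E)+\big(\tfrac32+\sin2t\big)E .
\]
This solution starts in $\mathcal D$ and is unbounded, so~\eqref{eq:iss} cannot hold for all $t$.

\emph{Monotonicity is not enough.} Let $\phi_i(w)=w^3$ and $d=0$. Solutions of the form $\delta=0$, $\omega=w\one$, $s=r\one$ stay in $\mathcal D$ and satisfy
\[
\dot w=-w-w^3+r,\qquad\dot r=-w .
\]
Start at $(w,r)=(0,R^3)$ with $R>0$. Since $w^2+r^2$ is nonincreasing, $r\le R^3$. Hence $\dot w<0$ whenever $w=R$, and so $w\le R$ at all times. It follows that $r(t)\ge R^3-Rt$, and thus $\norm{x(t)}/\norm{x(0)}\ge1-t/R^2$. Letting $R\to\infty$ in~\eqref{eq:iss} would give $\kappa\rho^t\ge1$ for every $t$, which is impossible.

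\end{document}
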